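# A Short Convergence Proof for Sequential Gradient Descent in Change-Point Analysis, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Dawn (2022) approximate the cost of a data segment by one pass of sequential gradient descent (SeGD). Their main theorem asserts that the error per observation is $O(\log(n)/n)$ on a segment of length $n$, even if the segment contains a change-point. In this generality the theorem is false: for a single shift in mean, the error tends to $1/32$. We prove it with one additional term, which vanishes on segments without a change and is otherwise sharp up to a constant factor. The proof replaces the transductive Rademacher bounds behind the original argument by the variance of a sample mean at a single point and a scalar recursion.

## 1 Introduction

Penalized change-point estimators can be computed by dynamic programming (Jackson et al., 2005; Killick et al., 2012), at the price of fitting a model on many candidate segments. SeGD replaces each refit by one gradient step. Its theoretical support is Theorem 4.1 of Zhang and Dawn (2022), which treats the observations on each side of a change-point as randomly ordered. The difficulty is that the next gradient is then conditionally biased, since it comes from the observations not yet used. Their proof bounds this bias uniformly over the parameter space, by importing a result of Shamir (2016) from transductive learning theory.

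This note makes two contributions.

1. We show that the theorem cannot be proved as stated, and we determine the missing term. The corrected theorem gives the claimed rate for exactly those locations and sizes of the change for which that rate holds in the worst case.
2. We give a short, self-contained proof. After $t$ steps in a block of $m$ observations, the sampling bias has Lipschitz constant $O(t/m)$, while the step size is $O(1/t)$. The products of these quantities have a bounded sum over the block. We can therefore evaluate the sampling bias at the minimizer, which is not random, and lose only a constant factor.

The closest earlier work concerns stochastic gradient descent without replacement. Without a change-point, the rate is due to Shamir (2016), and identity (4) below is a pointwise form of his Lemma 1. Sherman, Koren and Mansour (2021, proof of Corollary 1) observe that removing $t$ of $n$ smooth losses costs only $O(t/n)$ in strong convexity. They use this to prove stability during an initial fraction of the pass. Measuring the sampling variance at the minimizer is central in Mishchenko, Khaled and Richtárik (2020). Our one-step inequality is the standard one (Hazan, Agarwal and Kale, 2007). What we add is that the loss of curvature can be absorbed over the entire pass, with no stability or uniform convergence argument.

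Other routes impose conditions that are not available here. Nagaraj, Jain and Netrapalli (2019) and Liu (2026) assume that every loss is convex and smooth. Li (2026) allows nonconvex losses, but with constant steps of order at most $1/n$. Table 1 compares the nearest arguments.

| Source | Individual losses | Control of the bias |
|---|---|---|
| Shamir (2016); Zhang and Dawn (2022) | Smooth in a linear predictor, plus a common term | Transductive Rademacher complexity |
| Nagaraj et al. (2019) | Smooth and convex | Coupling of two trajectories |
| Sherman et al. (2021) | Smooth | Average stability, for early steps or with resampling |
| This note | Smooth, plus a common term | Variance at one point |

*Table 1: Ways of handling the bias from sampling without replacement.*

Section 2 recalls the algorithm, and Section 3 states the corrected theorem and the counterexample. Section 4 discusses the consequences for segmentation. The proofs are in the Appendix.

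## 2 Segment Costs and Sequential Updating

Fix a segment with data values $z_1,\dots,z_n$, where $n\ge2$, and let $l_i(\theta)=l(z_i,\theta)$ be differentiable losses on $\Theta\subset\mathbb R^d$. Put
$$F_n(\theta)=\frac1n\sum_{i=1}^n l_i(\theta),\qquad \hat\theta^*=\operatorname*{argmin}_{\theta\in\Theta}F_n(\theta).$$
The exact cost of the segment is $nF_n(\hat\theta^*)$.

The observations arrive in the order $z_{\sigma(1)},\dots,z_{\sigma(n)}$. Starting from a point $\hat\theta_1\in\Theta$ that depends only on the first arrival, SeGD computes
$$\hat\theta_{t+1}=\mathcal P_\Theta\bigl(\hat\theta_t-H_t^{-1}\nabla l_{\sigma(t+1)}(\hat\theta_t)\bigr),\qquad 1\le t<n,\tag{1}$$
where $\mathcal P_\Theta$ is the Euclidean projection. It reports the cost $nF_n(\bar\theta_n)$, where $\bar\theta_n=n^{-1}\sum_{t=1}^n\hat\theta_t$.

## 3 Convergence Analysis

**Definition 3.1 (Strong convexity and smoothness).** For a differentiable function $F$, let $D(v,w)=F(v)-F(w)-\nabla F(w)^\top(v-w)$. We call $F$ *$\mu$-strongly convex* if $D(v,w)\ge\frac\mu2\|v-w\|^2$ throughout its domain, and *$L$-smooth* if $|D(v,w)|\le\frac L2\|v-w\|^2$ throughout its domain.

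We keep the assumptions of Zhang and Dawn, with their numbering.

- **A1.** For some $1\le\xi\le n$, the permutation $\sigma$ shuffles the blocks $B_1=\{1,\dots,\xi\}$ and $B_2=\{\xi+1,\dots,n\}$ separately, uniformly and independently.
- **A2.** The average $F_n$ is $\mu$-strongly convex, where $\mu>0$.
- **A3.** $H_t=(\mu t/2)I$.
- **A4.** $\|\nabla l_i(\theta)\|\le C$ for all $i$ and all $\theta\in\Theta$.
- **A5.** $\Theta$ is compact and convex.
- **A6.** With $z_i=(x_i,y_i)$ and $\|x_i\|\le R$, the losses have the form $l_i(\theta)=f(x_i^\top\theta,y_i)+r(\theta)$. Each $f(\cdot,y)$ is $L_1$-Lipschitz and $L_2$-smooth.

The case $\xi=n$ covers a segment that ends at or before the change-point. Convexity of $\Theta$ is tacit in the original, whose proof averages the iterates and uses that $\mathcal P_\Theta$ is nonexpansive. The bound $R$ is unnamed there and is normalized to 1 by Shamir (2016).

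Write $E^*$ for expectation over $\sigma$ with the data values fixed. Theorem 4.1 of Zhang and Dawn claims that A1–A6 imply
$$E^*\bigl[F_n(\bar\theta_n)-F_n(\hat\theta^*)\bigr]\le \frac{c\log n}{n},\tag{2}$$
with $c$ depending only on the constants in the assumptions.

To state the correct bound, let $g_A=|A|^{-1}\sum_{i\in A}\nabla l_i$ for a nonempty index set $A$, and define
$$\alpha=\frac\xi n,\qquad \delta=\sup_{\theta\in\Theta}\|g_{B_1}(\theta)-g_{B_2}(\theta)\|,\qquad \Delta=\alpha(1-\alpha)^2\delta^2.$$
We set $\delta=0$ when $\xi=n$.

**Theorem 3.1.** If A1–A6 hold, then
$$E^*\bigl[F_n(\bar\theta_n)-F_n(\hat\theta^*)\bigr]\le c_0\left(\frac{C^2\log n}{n}+\Delta\right),\qquad c_0=\frac{16}{\mu}\exp\left(4+\frac{32L_2R^2}{\mu}\right).$$

The term $\Delta$ is needed even for a noiseless shift in mean.

**Proposition 3.2.** Let $1\le\xi<n$ and $0<\delta\le1$. Take $l_i(\theta)=(\theta-y_i)^2/2$, with $y_i=0$ for $i\le\xi$ and $y_i=\delta$ for $i>\xi$, and start SeGD at $\hat\theta_1=0$. In both cases below, A1–A6 hold with $\mu=L_1=L_2=R=1$ and $C=2$.

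(i) If $\Theta=[-1,2]$, $\delta=1$ and $n=2\xi\ge6$, then for every order $\sigma$ allowed by A1,
$$F_n(\bar\theta_n)-F_n(\hat\theta^*)=\frac1{32}\left(\frac{n-4}{n-1}\right)^2.$$
In particular, (2) is false.

(ii) If $\Theta=[0,(1-\alpha)\delta/2]$, then $F_n(\bar\theta_n)-F_n(\hat\theta^*)\ge\Delta/4$ for every such $\sigma$.

**Remark 3.1.** By these two results, the rate in (2) holds in the worst case if and only if $\Delta=O(\log(n)/n)$. This includes every segment without a change. Since $\delta\le2C$, it also includes each of the cases $\xi=O(\log n)$, $n-\xi=O(\sqrt{n\log n})$ and $\delta^2=O(\log(n)/n)$.

**Remark 3.2.** The original proof breaks in its case $t\le\xi$. Its Lemma 7.1 compares two parts of one randomly split sample, but it is applied to the gradients at positions $t,\dots,\xi$ and at positions $\xi+1,\dots,n$. Under A1, no observation is ever exchanged between these groups. In Proposition 3.2 their average gradients differ by $\delta$, however large the groups are.

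**Remark 3.3.** We use A6 only to see that the differences $\nabla l_i-\nabla l_j$ are Lipschitz. The linear predictor and $L_1$ play no further role, the $l_i$ need not be convex, and $\nabla r$ need not be Lipschitz. The short argument has a price. Like the constant in (2), $c_0$ does not depend on $n$, $\xi$ or $d$, but it is exponential in $L_2R^2/\mu$. Shamir's constant for the case without a change is polynomial.

## 4 Concluding Remarks

The failure of (2) does not by itself invalidate the segmentation method, because SeGD can only overestimate a segment cost. Let $Q$ be the exact penalized cost of a segmentation of $T$ observations, and let $\widehat Q\ge Q$ be its SeGD version. Suppose that the true segmentation $\boldsymbol\tau^0$ has $q$ segments, each of length at least two, in uniformly random order, and satisfying A2–A6 with common constants. If $\hat{\boldsymbol\tau}$ minimizes $\widehat Q$, then Theorem 3.1 with $\Delta=0$ gives
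$$E^*Q(\hat{\boldsymbol\tau})\le E^*\widehat Q(\hat{\boldsymbol\tau})\le E^*\widehat Q(\boldsymbol\tau^0)\le Q(\boldsymbol\tau^0)+c_0C^2q\log T .$$
This comparison needs accuracy only on the true segments. It applies to dynamic programming without pruning. We make no claim about pruning with approximate costs or about consistency of the estimated locations.

## 5 Appendix

### 5.1 Technical details

*Proof of Theorem 3.1.* Put
$$u_t=\hat\theta_t-\hat\theta^*,\qquad a_t=E^*\|u_t\|^2,\qquad \varepsilon_t=E^*\bigl[F_n(\hat\theta_t)-F_n(\hat\theta^*)\bigr]\ge0.$$
For a function of one variable, $D(v,w)+D(w,v)=(F'(v)-F'(w))(v-w)$. Hence the derivative of $f(\cdot,y)$ is $L_2$-Lipschitz. Since $r$ cancels, every difference $\nabla l_i-\nabla l_j$ is Lipschitz with constant $L=2L_2R^2$.

**One step.** Fix $1\le t<n$. Let $B$ be the block containing $t+1$, let $m=|B|$ and $\tau=\max B$, and let $U=\{\sigma(t+1),\dots,\sigma(\tau)\}$ be the unused part of $B$. Note that $\tau-t\le m\le\tau$.

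Given $\sigma(1),\dots,\sigma(t)$, both $\hat\theta_t$ and $U$ are fixed, and $\sigma(t+1)$ is uniform on $U$. As the projection is nonexpansive, (1), A3 and A4 give
$$a_{t+1}\le a_t-\frac4{\mu t}E^*\bigl[g_U(\hat\theta_t)^\top u_t\bigr]+\frac{4C^2}{\mu^2t^2}.$$
Multiply by $\mu t/4$ and add the inequality $\varepsilon_t\le E^*[\nabla F_n(\hat\theta_t)^\top u_t]-\mu a_t/2$, which follows from A2. The result is
$$\varepsilon_t+\frac{\mu t}4a_{t+1}\le\frac{\mu(t-2)}4a_t+\frac{C^2}{\mu t}+E^*\bigl[(\nabla F_n-g_U)(\hat\theta_t)^\top u_t\bigr].\tag{3}$$

**The bias.** Split $\nabla F_n-g_U$ as $(\nabla F_n-g_B)+(g_B-g_U)$. The first part has norm at most $h=(1-m/n)\delta$. The second part is
$$g_B-g_U=\frac1m\sum_{i\in B\setminus U}(\nabla l_i-g_U).\tag{4}$$
This sum has at most $t$ terms, each of them $L$-Lipschitz. Therefore, for every $\sigma$,
$$\|(\nabla F_n-g_U)(\hat\theta_t)\|\le h+Z+\frac{Lt}m\|u_t\|,\qquad\text{where } Z=\|(g_B-g_U)(\hat\theta^*)\|.\tag{5}$$

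The vectors $v_i=\nabla l_i(\hat\theta^*)-g_B(\hat\theta^*)$, $i\in B$, are nonrandom, sum to zero, and have mean square norm at most $C^2$. The variable $Z$ is the norm of the average of $\tau-t$ of them, drawn without replacement. On expanding $Z^2$, the cross terms have nonpositive expectation, because $\sum_{i\ne j}v_i^\top v_j=-\sum_i\|v_i\|^2$. Thus
$$E^*Z^2\le\frac{C^2}{\tau-t}.\tag{6}$$

Let $\lambda=\mu(1+t/m)$, which is at least $\mu$ and at least $\mu\tau/m$. Then
$$(h+Z)\|u_t\|\le\frac\lambda4\|u_t\|^2+\frac{(h+Z)^2}\lambda\le\frac\lambda4\|u_t\|^2+\frac{2Z^2}\mu+\frac{2mh^2}{\mu\tau}.$$
Inserting this, (5) and (6) into (3) yields
$$\varepsilon_t+\frac{\mu t}4a_{t+1}\le\frac{\mu(t-1)}4a_t+\Bigl(L+\frac\mu4\Bigr)\frac tm\,a_t+\rho_t,\tag{7}$$
where
$$\rho_t=\frac1\mu\left(\frac{C^2}t+\frac{2C^2}{\tau-t}+\frac{2mh^2}\tau\right).$$

**Summation.** Let $W_t=\sum_{s<t}\varepsilon_s+\mu(t-1)a_t/4$ and $K=2+8L/\mu$. For $t\ge2$ we have $t\le2(t-1)$, so (7) implies
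$$W_{t+1}\le\Bigl(1+\frac Km\Bigr)W_t+\rho_t.$$
A block of size $m$ contributes at most $m$ factors $1+K/m$, and their product is at most $e^K$. There are at most two blocks, so
$$W_n\le e^{2K}\Bigl(W_2+\sum_{t=2}^{n-1}\rho_t\Bigr).$$
Summing $\rho_t$ block by block gives
$$\begin{aligned}\mu\sum_{t=2}^{n-1}\rho_t&\le C^2\log n+4C^2(1+\log n)+2\xi(1-\alpha)^2\delta^2+\frac{2(n-\xi)^2}n\alpha^2\delta^2\\&\le C^2(4+5\log n)+4n\Delta.\end{aligned}$$
For the two end terms, A2 and A4 show that every $\theta\in\Theta$ satisfies
$$F_n(\theta)-F_n(\hat\theta^*)+\frac\mu4\|\theta-\hat\theta^*\|^2\le C\|\theta-\hat\theta^*\|-\frac\mu4\|\theta-\hat\theta^*\|^2\le\frac{C^2}\mu.$$
Hence $W_2\le2C^2/\mu$ and $\varepsilon_n\le C^2/\mu$. By convexity of $F_n$,
$$E^*\bigl[F_n(\bar\theta_n)-F_n(\hat\theta^*)\bigr]\le\frac1n\sum_{t=1}^n\varepsilon_t\le\frac{W_n+\varepsilon_n}n\le\frac{e^{2K}}\mu\left(\frac{C^2(7+5\log n)}n+4\Delta\right).$$
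Since $7+5\log n\le16\log n$ for $n\ge2$, and $2K=4+32L_2R^2/\mu$, this proves the theorem. ∎

### 5.2 The counterexample

*Proof of Proposition 3.2.* For A6, take $x_i=1$, $r(\theta)=\theta^2/2$ and $f(a,y)=y^2/2-ay$, with responses $y\in[0,1]$. Assumptions A2 and A4 hold because $F_n''=1$ and $|\theta-y_i|\le2$ on $\Theta$. Also $g_{B_1}-g_{B_2}\equiv\delta$, so the two uses of $\delta$ agree.

The data are constant on each block, so $\sigma$ has no effect. Before the change all gradients vanish at $0$, and hence $\hat\theta_1=\dots=\hat\theta_\xi=0$.

(i) For $t\ge\xi\ge3$, the update is $\hat\theta_{t+1}=(1-2/t)\hat\theta_t+2/t$. It stays in $[0,1]$, so the projection is inactive. By induction,
$$1-\hat\theta_t=\frac{(\xi-1)(\xi-2)}{(t-1)(t-2)},\qquad \xi\le t\le n.$$
Since $\hat\theta^*=(n-\xi)/n$ and $n=2\xi$, telescoping gives
$$\hat\theta^*-\bar\theta_n=\frac1n\sum_{t=\xi+1}^n(1-\hat\theta_t)=\frac{(\xi-1)(\xi-2)}n\left(\frac1{\xi-1}-\frac1{n-1}\right)=\frac{n-4}{4(n-1)}.$$
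The claim follows from $F_n(\theta)-F_n(\hat\theta^*)=(\theta-\hat\theta^*)^2/2$.

(ii) Let $b=(1-\alpha)\delta/2$, so that $\Theta=[0,b]$. Up to an additive constant, $F_n(\theta)=(2b-\theta)^2/2$, and therefore $\hat\theta^*=b$. The first $\xi$ iterates are zero and the others are at most $b$, so $\bar\theta_n\le(1-\alpha)b$. Consequently
$$F_n(\bar\theta_n)-F_n(\hat\theta^*)\ge\frac{(1+\alpha)^2-1}2\,b^2\ge\alpha b^2=\frac\Delta4.\qquad∎$$
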